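# THE OPTIMAL LOCAL RATE OF REDUCED HESSIAN METHODS WITH ONE SOLVER SWEEP PER ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equality constrained problems with finitely many degrees of freedom whose constraints are handled by a given fixed point solver. Each iteration makes one sweep of the solver and of its adjoint, and only the step in the free variables may be chosen. At a regular stationary point we identify a number $\rho_*$, no larger than the spectral radius of the solver, below which no choice of steps gives a uniform local linear rate. If $\rho_*<1$, one parameter-free algorithm converges locally, in exact arithmetic, with R-factor at most $\rho_*$. It reads only reduced gradients and a residual norm, and all its additional storage is independent of the number of constraints. Generically, $\rho_*$ is the essential spectral radius of the solver, provided no eigenspace has dimension greater than the number of degrees of freedom. Optimization can therefore converge faster than the solver, superlinearly when the solver is linearly convergent, and even when the solver diverges. For uniformly contractive solvers, a safeguarded form is globally convergent under smoothness and boundedness assumptions.

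**Key words.** constrained optimization, reduced Hessian algorithms, iterative solvers, one-shot methods, retardation factor

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1. Introduction.

This paper asks how fast a reduced Hessian method can converge when its linear systems are too large to be solved at every iteration.

Reduced Hessian successive quadratic programming minimizes $f(x)$ subject to $t$ equations $c(x)=0$ in $n$ variables, using a Hessian approximation of order $m=n-t$. Nocedal and Overton [11] analyzed it locally and Byrd and Nocedal [3] globally. Xie and Byrd [18] proved global and R-linear convergence with one gradient evaluation per iteration and with non-orthogonal bases. One reason they give for such bases is that, after a partition $x=(y,u)$ into basic and free variables, the systems with the basic Jacobian and its transpose can be treated iteratively. All three analyses, however, assume exact solutions of these systems.

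We take the iterative solver as given. It is a map $y\mapsto G(y,u)$, for example $G=y-P^{-1}c(y,u)$ with a preconditioner $P$. The problem becomes

$$\min\ f(y,u)\qquad\text{s.t.}\qquad y=G(y,u),\tag{1.1}$$

where $f$ and $G$ are continuously differentiable, $u\in R^m$, and $y$ lies in a real Hilbert space $Y$, possibly $R^t$. The Lagrangian is $L=f+\lambda^T(G-y)$. Replacing each linear solve by a single sweep gives

$$y_{k+1}=G(y_k,u_k),\qquad \lambda_{k+1}=G_y^T\lambda_k+f_y,\qquad u_{k+1}=u_k+s_k,\tag{1.2}$$

with derivatives taken at $(y_k,u_k)$. The same evaluation supplies the approximate reduced gradient $r_k=f_u+G_u^T\lambda_k$. Only $s_k\in R^m$ remains to be chosen.

The choice $s_k=-B_k^{-1}r_k$ is the one-shot method studied by Griewank [8]. A central aim of that literature is *bounded retardation* [7]. If $\rho<1$ is the spectral radius of $G_y$ at the solution and $\hat\rho$ is the R-factor of (1.2), the ratio $\log\rho/\log\hat\rho$ should be moderate. Hamdi and Griewank [9] obtain global convergence from a doubly augmented Lagrangian. Bosse, Lehmann and Griewank [2] bound the spectral radius of cycles with several sweeps per step. Bonazzoli, Haddar and Vu [1] give step length conditions for linear inverse problems. To our knowledge, the best rate attainable on a given problem has not been determined.

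We determine it, and it is often better than the rate of the solver. Call a stationary point *regular* if $\nabla^2L$ is invertible there and Lipschitz nearby. Section 4 attaches to such a point a spectral quantity $\rho_*\le\rho$ with the following properties.

- No choice of steps, even with full knowledge of the problem, reduces the primal-dual error by $O(\sigma^k)$ with $\sigma<\rho_*$ uniformly over nearby starting points (Theorem 4.3).
- If $\rho_*<1$, Algorithm 2.1 converges locally with R-factor at most $\rho_*$, without knowing any constant of the problem (Theorem 4.8). The condition $\rho<1$ is not needed.
- If no eigenspace of $G_y$ has dimension above $m$, then generically $\rho_*$ is the essential spectral radius of $G_y$ (Lemma 4.1). That radius is zero when $G_y$ is compact, and the convergence is then R-superlinear.

Thus, for $0<\rho<1$, the optimal retardation factor is $\log\rho/\log\rho_*$, which lies in $[0,1]$. The recursive projection method of Shroff and Keller [14] also removes slow or unstable modes of a solver, but it stores a basis for them and modifies the state. Here the free variables alone do this work.

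The tools come from control theory. We use spectral decomposition for stabilizability [16], internal model control [6], the affine description of closed loop maps [5], and the duality of internally symmetric systems [17]. Stabilizing a fixed point by small parameter changes is the idea of [13], and unknown linear systems are stabilized in [4, 10]. What is new is the exact rate for (1.2) and one algorithm that attains it on nonlinear problems. The link is the symmetry of $\nabla^2L$: the modes that the steps can influence are exactly those that appear in the reduced gradient.

The algorithm is described in Section 2. Section 3 treats global convergence, Section 4 the rate, and Section 5 an example.

We write $w=(y,\lambda,u)$, $\Pi(y,\lambda,u)=(\lambda,y,0)$ and $Es=(0,0,s)$. Then $\Pi=\Pi^T$, and (1.2) reads

$$w_{k+1}=w_k+v_k+Es_k,\qquad v_k=\Pi\nabla L(w_k),\qquad r_k=E^T\nabla L(w_k).\tag{1.3}$$

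The vector $v_k$ plays the role of the vertical step, and $\|\nabla L(w_k)\|^2=\|v_k\|^2+\|r_k\|^2$. Transposes are real adjoints, extended to complex vectors without conjugation. For a stationary point $w_*$ we put $e_k=w_k-w_*$; the R-factor is $\limsup\|e_k\|^{1/k}$. Arithmetic is exact throughout.

## 2. A Reduced Step with Memory and the Algorithm.

At a stationary point define

$$S=\nabla^2L(w_*),\qquad T=I+\Pi S=\begin{pmatrix}G_y&0&G_u\\ L_{yy}&G_y^T&L_{yu}\\0&0&I\end{pmatrix},\qquad C=E^TS .$$

With $n_k=\nabla L(w_k)-Se_k$, the iteration is

$$e_{k+1}=Te_k+Es_k+\Pi n_k,\qquad r_k=Ce_k+E^Tn_k.\tag{2.1}$$

To first order, a step $s$ changes the reduced gradient $j$ iterations later by $H_js$, where

$$H_j=CT^{j-1}E\in R^{m\times m},\qquad j\ge1 .$$

If $\rho<1$, then $H_j$ tends to the reduced Hessian. A classical method approximates only this limit. We keep approximations $B_j$ to $H_j$ for $1\le j<\ell$, and put $B_0=H_0=0$.

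A sequence $X_0,\dots,X_{\ell-1}$ of vectors or matrices is identified with the polynomial $X=\sum X_j\zeta^j$. Products are taken modulo $\zeta^\ell$. For $0<\theta\le1$ let

$$|X|_\theta=\Big(\sum_{j<\ell}\theta^{-2j}\|X_j\|_F^2\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality,

$$\|(XX')_j\|_F\le\theta^j|X|_\theta|X'|_\theta,\qquad |XX'|_\theta\le\sqrt\ell\,|X|_\theta|X'|_\theta.\tag{2.2}$$

In the first inequality, only coefficients of index at most $j$ need be counted on the right.

A *cycle* consists of $\ell$ iterations, numbered from zero, with

$$s_k=-\sum_{j=0}^kQ_{k-j}\Big(r_j-\sum_{i<j}B_{j-i}s_i\Big),\qquad\text{that is,}\qquad s=-Q(r-Bs).\tag{2.3}$$

If $B_j=\bar B$ for all $j\ge1$ and $Q=(1-\zeta)\bar B^{-1}$, this is the classical step $s_k=-\bar B^{-1}r_k$.

To choose $Q$, suppose that $r=a+B(s+b)$, where $a$ and $b$ are disturbances of the gradients and the steps. Then (2.3) gives

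$$\begin{pmatrix}-s\\ r\end{pmatrix}=\Phi(B,Q)\begin{pmatrix}a\\ b\end{pmatrix},\qquad \Phi(B,Q)=\begin{pmatrix}Q&QB\\ I-BQ&B-BQB\end{pmatrix}.\tag{2.4}$$

We require the effect of both disturbances to decay quickly.

**Decay Criterion:** A rate $\theta$ is *admissible* at level $p$ if

$$\min_Q|\Phi(B,Q)|_\theta\le p.\tag{2.5}$$

Since $\Phi$ is affine in $Q$, this is a linear least squares problem.

The update criteria of [11, 18] accept secant information when the vertical step is small relative to the horizontal step. We create that situation deliberately, by occasionally taking a step much longer than the residual.

**Algorithm 2.1.** *Let $w_0$ be given and set $\ell=2$. All iterations have the form (1.3).*

1. *Set $p=\exp(\sqrt\ell)$ and $\delta_\ell=p^{-5m\ell}$. In the safeguarded form only, apply the descent procedure of Section 3 until $\|\nabla L\|\le\delta_\ell^2$.*
2. *For $i=1,\dots,m$, make $\ell$ iterations, numbered from zero. Let $s_0$ be the $i$th coordinate vector multiplied by $h=p^\ell\|\nabla L(w_0)\|$, and let the other steps be zero. Define the $i$th column of $B_j$ by*
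$$B_js_0=r_j-r_0,\qquad 1\le j<\ell .$$
3. *Among $\theta=\exp(-i/\ell)$, for integers $0\le i\le\ell^{3/2}$, find the smallest admissible rate, and let $Q$ attain its minimum in (2.5). If there is none, set $Q=0$.*
4. *Perform $\ell$ cycles (2.3).*
5. *Double $\ell$ and go to step 1.* □

Without the descent procedure, this is the *basic form*. One pass through the five steps is a *phase*. If $\nabla L$ ever vanishes, the algorithm stops and the sequence is regarded as constant from then on.

The algorithm reads only $r_k$ and $\|\nabla L(w_k)\|$. It never copies, combines or resets the vectors $y$ and $\lambda$. The matrices $B_j,Q_j$ occupy $2\ell m^2$ numbers, and the work in step 3 depends only on $\ell$ and $m$. A phase has at least $\ell^2$ iterations, so after the first phase the total iteration count $k$ satisfies

$$\ell\le2\sqrt k.\tag{2.6}$$

## 3. Global Convergence.

The safeguarded form is analyzed under the following conditions. They are not needed for the local results.

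**ASSUMPTION 3.1.**

1. *On the whole space, $\|G_y\|\le\bar\rho<1$, $G_u$ is bounded, and the first derivatives of $f$ and $G$ are Lipschitz.*
2. *Either $f_y$ is bounded or $G$ is affine.*
3. *The function $\varphi(u)=f(y(u),u)$ is bounded below, where $y(u)$ is the fixed point of $G(\cdot,u)$.*

Let $\lambda(u)=(I-G_y^T)^{-1}f_y$, evaluated at $(y(u),u)$. Then $\nabla L(y(u),\lambda(u),u)=(0,0,\nabla\varphi(u))$.

**LEMMA 3.1.** *Under Assumption 3.1 there is a constant $\gamma$ such that, at every $w$,*

$$\|y-y(u)\|+\|\lambda-\lambda(u)\|+\|r-\nabla\varphi(u)\|\le\gamma\|v\|,\tag{3.1}$$

*and $y(\cdot)$, $\lambda(\cdot)$, $\nabla\varphi$ are Lipschitz with constant $\gamma$. If $u$ is held fixed, then $v_k\to0$.*

*Proof.* The map $(y,u')\mapsto\nabla L(y,\lambda(u),u')$ has a Lipschitz constant independent of $u$, because either $\lambda(u)$ is bounded or $G$ is affine. By contraction, $\|y-y(u)\|\le\|v\|/(1-\bar\rho)$. Hence

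$$\nabla L(y,\lambda(u),u)=(0,0,\nabla\varphi(u))+O(\|v\|).$$

With $\Delta\lambda=\lambda-\lambda(u)$ we also have

$$\nabla L(y,\lambda,u)-\nabla L(y,\lambda(u),u)=\big((G_y^T-I)\Delta\lambda,\ 0,\ G_u^T\Delta\lambda\big).$$

The first component gives $\Delta\lambda=O(\|v\|)$, and the third then gives (3.1). Applying (3.1) at $(y(u),\lambda(u),u')$ proves the Lipschitz bounds, after enlarging $\gamma$. Finally, for fixed $u$ we have $y_k\to y(u)$ and

$$\|\lambda_{k+1}-\lambda(u)\|\le\bar\rho\|\lambda_k-\lambda(u)\|+O(\|y_k-y(u)\|),$$

so $w_k$ converges and $v_k\to0$. □

The *descent procedure* with tolerance $\varepsilon$ stops as soon as $\|\nabla L\|\le\varepsilon$. Until then, for $i=1,2,\dots$, it iterates with $s=0$ until $\|v\|\le\varepsilon/(2i)$, and then makes one iteration with $s=-r/i$.

**THEOREM 3.2.** *Under Assumption 3.1, the descent procedure terminates from every point. Consequently, for every $w_0$, the safeguarded form of Algorithm 2.1 satisfies*

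$$\liminf_{k\to\infty}\|\nabla L(w_k)\|=0 .$$

*Proof.* Each wait is finite by Lemma 3.1. Suppose the procedure never stops. At its $i$th nonzero step, $\|r\|\ge\varepsilon/2$ and therefore $\|v\|\le\|r\|/i$. Lemma 3.1 gives

$$\varphi(u-r/i)\le\varphi(u)-\frac1i\Big(1-\frac{3\gamma}{2i}\Big)\|r\|^2\le\varphi(u)-\frac{\varepsilon^2}{8i}$$

for $i\ge3\gamma$. Summing contradicts the lower bound on $\varphi$. The second assertion follows from $\delta_\ell\to0$. □

Any other method that reaches the tolerance could be used in step 1.

## 4. Local and R-linear Convergence.

We first define $\rho_*$ and prove that it is a lower bound. We then analyze one phase of the algorithm and deduce its rate.

### 4.1. Properties of the stationary point.

**ASSUMPTION 4.1.** *The point $w_*$ is stationary, $S=\nabla^2L(w_*)$ has a bounded inverse, and for some $\kappa\ge0$,*

$$\|\nabla L(w_*+e)-Se\|\le\kappa\|e\|^2\qquad\text{whenever }\kappa\|e\|\le1.$$

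Every regular point satisfies this assumption. The operator $S$ is invertible if $I-G_y$ and the reduced Hessian are. For quadratic $f$ and affine $G$ we may take $\kappa=0$.

Let $\|X\|_e$ be the distance from an operator $X$ to the compact operators. Its essential spectral radius is

$$\rho_e(X)=\lim_k\|X^k\|_e^{1/k}=\inf_k\|X^k\|_e^{1/k}.$$

For $\sigma>\rho_e(X)$, the spectrum in $\{|\mu|\ge\sigma\}$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity [12].

Up to finite rank, $T^k$ has diagonal blocks $G_y^k$ and $(G_y^T)^k$, and one off-diagonal block $\sum_{i<k}(G_y^T)^iL_{yy}G_y^{k-1-i}$. Hence $\rho_e(T)=\rho_e(G_y)$. We denote this number by $\rho_e$.

Call a complex number $\mu$ *hidden* if $T\xi=\mu\xi$ and $C\xi=0$ for some $\xi\ne0$. Define

$$\rho_*=\sup\big(\{\rho_e\}\cup\{|\mu|:\mu\text{ is hidden}\}\big).\tag{4.1}$$

Since $S$ and $\Pi$ are symmetric,

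$$ST=T^TS,\qquad C=E^TS.\tag{4.2}$$

Taking $\psi=S\xi$, we see that $\mu$ is hidden if and only if

$$T^T\psi=\mu\psi,\qquad E^T\psi=0\qquad\text{for some }\psi\ne0.\tag{4.3}$$

**LEMMA 4.1.** *Under Assumption 4.1, $\rho_*\le\rho$. Moreover, for each fixed $G_y$ there is a residual set of pairs $(G_u,L_{yy})$ for which Assumption 4.1 implies*

$$\rho_*=\sup\big(\{\rho_e\}\cup\{|\mu|:\dim\ker(\mu I-G_y)>m\}\big).$$

*In finite dimensions this set has full measure.*

*Proof.* The number $1$ is not hidden, since $\Pi S\xi=0$ and $E^TS\xi=0$ imply $S\xi=0$. So a vector $\xi$ belonging to a hidden $\mu$ has the form $(\eta,\nu,0)$, where

$$G_y\eta=\mu\eta,\qquad(\mu I-G_y^T)\nu=L_{yy}\eta,\qquad L_{uy}\eta+G_u^T\nu=0.\tag{4.4}$$

Thus $\mu$ is an eigenvalue of $G_y$ or of $G_y^T$, and $\rho_*\le\rho$.

Let $\mu$ be a point of the spectrum of $G_y$ with $|\mu|>\rho_e$. The kernels $V$ of $\mu I-G_y$ and $V'$ of $\mu I-G_y^T$ have the same finite dimension $g$. If $g>m$, some nonzero $\nu\in V'$ has $G_u^T\nu=0$, so $\mu$ is hidden.

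If $g\le m$, consider the conditions

- (i) the bilinear form $\eta'^TL_{yy}\eta$ is nondegenerate on $V$;
- (ii) $G_u^T$ is injective on $V'$.

Pairing the second equation of (4.4) with each $\eta'\in V$ shows that (i) forces $\eta=0$. Then (ii) forces $\nu=0$, and $\mu$ is not hidden.

Each condition fails only where certain determinants, polynomial in the data, vanish. These are not identically zero. Indeed, there is a real linear map $R:Y\to R^g$ whose complex extension is injective on $V$, and $L_{yy}=R^TR$ satisfies (i). The same construction for $V'$ gives a $G_u$ satisfying (ii). So both conditions hold on an open dense set, which has full measure in finite dimensions. There are only countably many $\mu$ to consider. □

The next lemma is where symmetry is essential. Its first part says that the steps can remove the error at rate $\sigma$. Its second part will let us bound the error by past steps and reduced gradients at the same rate.

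**LEMMA 4.2.** *Let Assumption 4.1 hold and let $\sigma>\rho_*$. There is a bounded operator $K$ such that $T_K=T+EK$ has spectral radius less than $\sigma$. With $M=S^{-1}K^T$, the operator $T_M=T+MC$ satisfies*

$$T_M=S^{-1}T_K^TS.\tag{4.5}$$

*Proof.* Let $P$ be the real spectral projection of $T$ for $\{|\mu|\ge\sigma\}$. Its range $W_1$ has finite dimension. Suppose a left eigenvector $\psi_1$ of $T|_{W_1}$ annihilated $PE$. Then $\psi_1\circ P$ would give a solution of (4.3) with $|\mu|\ge\sigma$, which is impossible.

By the Hautus test, the pair $(T|_{W_1},PE)$ is therefore controllable. By the pole shifting theorem, some real $K_1$ makes $T|_{W_1}+PEK_1$ nilpotent; see [15] for both results. Put $K=K_1P$. Then $T_K$ is block triangular, with this nilpotent block and $T|_{\ker P}$ on its diagonal, so its spectral radius is less than $\sigma$. Identity (4.5) follows from (4.2). □

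### 4.2. A lower bound for all choices of steps.

**THEOREM 4.3.** *Let Assumption 4.1 hold and let $\gamma,\sigma>0$. Suppose that for every $w_0$ near $w_*$ there are steps $s_k$ such that*

$$\|e_k\|\le\gamma\sigma^k\|e_0\|\qquad\text{for all }k.\tag{4.6}$$

*Then $\sigma\ge\rho_*$.*

*If Assumption 4.1 holds with $\kappa=0$, there is also a residual set of starting points from which every sequence of steps has R-factor at least $\rho_*$.*

*Proof.* Let $P_k$ be the orthogonal projection onto the orthogonal complement of the ranges of $E,TE,\dots,T^{k-1}E$. The operator $P_kT^k$ differs from $T^k$ by finite rank, so its norm is at least $\rho_e^k$. If $\psi$ satisfies (4.3), then $P_k\psi=\psi$ and $(P_kT^k)^T\psi=\mu^k\psi$. Hence

$$\|P_kT^k\|\ge\rho_*^k.\tag{4.7}$$

Whatever the steps, (2.1) gives

$$P_ke_k=P_kT^ke_0+\sum_{j<k}P_kT^{k-1-j}\Pi n_j.$$

Under (4.6) the sum is $O(\|e_0\|^2)$ for fixed $k$. Letting $e_0$ tend to zero along each ray, we obtain $\|P_kT^k\|\le\gamma\sigma^k$. With (4.7), this proves $\sigma\ge\rho_*$.

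If $\kappa=0$, then $\|e_k\|\ge\|P_kT^ke_0\|$. For $0<\sigma<\rho_*$, the operators $\sigma^{-k}P_kT^k$ are unbounded in norm. By the Banach–Steinhaus theorem, they are pointwise unbounded on a residual set. Intersect these sets over rational $\sigma$. □

### 4.3. Analysis of one phase.

Let Assumption 4.1 hold and fix $\sigma\in(\rho_*,1)$. Take $K$ from Lemma 4.2, and choose $\Gamma\ge2$ such that

$$m,\ \sigma^{-1},\ \|S\|,\ \|S^{-1}\|,\ \|K\|\le\Gamma,\qquad\|T_K^k\|\le\Gamma\sigma^k\quad(k\ge0).\tag{4.8}$$

Then $\|M\|\le\Gamma^2$ and, by (4.5), $\|T_M^k\|\le\Gamma^3\sigma^k$. Whenever $\kappa\|e_k\|\le1/(2\Gamma)$,

$$\frac{\|e_k\|}{2\Gamma}\le\|\nabla L(w_k)\|\le2\Gamma\|e_k\|,\qquad\|e_{k+1}\|\le3\Gamma\|e_k\|+\|s_k\|.\tag{4.9}$$

From here on, $c$ denotes an absolute constant, and $\alpha\lesssim\beta$ means $\alpha\le(\Gamma\ell)^c\beta$. We call $\ell$ *large* if $\ell\ge8$ and $p^{1/4}$ exceeds $4\Gamma$ and each of the finitely many factors $(\Gamma\ell)^c$ used in the next three lemmas. Since $p=\exp(\sqrt\ell)$, this holds whenever $\ell\ge c(\log\Gamma)^2$.

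**LEMMA 4.4.** *Let $\ell$ be large, and let step 2 begin with an error $e$ satisfying $\kappa\|e\|\le\delta_\ell$. Then all errors in step 2 have norm at most $p^{2m\ell}\|e\|$, and*

$$|B-H|_\sigma\le p^{-3}.\tag{4.10}$$

*Proof.* Consider one of the $m$ runs, and suppose that its initial error satisfies $\kappa\|e_0\|\le p^{-3\ell}$. By (4.9),

$$\|e_0\|\le2\Gamma p^{-\ell}h\le h,\qquad h\le2\Gamma p^\ell\|e_0\|.$$

Induction with (4.9) gives

$$\|e_j\|\le(4\Gamma)^jh\le p^{\ell/4}h\le p^{2\ell}\|e_0\|,\qquad0\le j\le\ell.$$

This bound also keeps $\kappa\|e_j\|\le p^{-\ell}$, so (4.9) remains applicable. Since $\delta_\ell\le p^{-(2m+3)\ell}$, the supposition holds for all $m$ runs in turn. The first assertion follows.

Next, $\|n_j\|\le\kappa p^{\ell/2}h^2\lesssim p^{-\ell}h$, and also $\|e_0\|,\|r_0\|\lesssim p^{-\ell}h$. By (2.1),

$$(B_j-H_j)s_0=CT^je_0+\sum_{i<j}CT^{j-1-i}\Pi n_i+E^Tn_j-r_0.$$

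Both $\|T\|$ and $\sigma^{-1}$ are at most $p^{1/4}$. Dividing by $\sigma^jh$, we obtain $|B-H|_\sigma\lesssim p^{-\ell/2}$, which implies (4.10). □

**LEMMA 4.5.** *If $\ell$ is large and (4.10) holds, then the polynomial $Q$ chosen in step 3 satisfies*

$$|\Phi(B,Q)|_\sigma\le p.\tag{4.11}$$

*Proof.* We construct a comparison polynomial $\bar Q$. The relation $r=a+H(s+b)$ is generated by the linear system

$$d_{k+1}=Td_k+E(s_k+b_k),\qquad r_k=Cd_k+a_k,\qquad d_0=0.$$

Choose its steps by

$$\hat d_{k+1}=T\hat d_k+Es_k+M(C\hat d_k-r_k),\qquad s_k=K\hat d_k,\qquad\hat d_0=0.$$

This rule is linear, causal and time invariant, so it has the form $s=-Fr$ for a matrix polynomial $F$. Since $H_0=0$, the polynomial $I+FH$ is invertible modulo $\zeta^\ell$. With $\bar Q=(I+FH)^{-1}F$ we have $s=-\bar Q(a+Hb)$. Thus the map from $(a,b)$ to $(-s,r)$ is $\Phi(H,\bar Q)$.

The difference $g_k=d_k-\hat d_k$ satisfies

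$$g_{k+1}=T_Mg_k+Eb_k+Ma_k,\qquad d_{k+1}=T_Kd_k-EKg_k+Eb_k.$$

Let $(a_0,b_0)$ be a unit vector and let all later disturbances vanish. These equations give first $\|g_k\|\lesssim\sigma^k$ and then $\|d_k\|\lesssim\sigma^k$ for $k<\ell$. The same bound follows for $s_k$ and $r_k$. Hence $|\Phi(H,\bar Q)|_\sigma\lesssim1$. In particular $\bar Q$, $\bar QH$ and $H\bar Q$ have norms $\lesssim1$.

With $\Delta=B-H$,

$$\Phi(B,\bar Q)-\Phi(H,\bar Q)=\begin{pmatrix}0&\bar Q\Delta\\-\Delta\bar Q&\ \Delta-\Delta\bar QH-H\bar Q\Delta-\Delta\bar Q\Delta\end{pmatrix}.$$

By (2.2) and (4.10), $|\Phi(B,\bar Q)|_\sigma\lesssim1$.

Since $\sigma\ge p^{-1/4}$, the grid in step 3 contains a point $\theta_0\in[\sigma\exp(-1/\ell),\sigma]$. For this point $|X|_{\theta_0}\le3|X|_\sigma$, so $\theta_0$ is admissible. The selected rate therefore satisfies $\theta\le\sigma$, and $|\Phi(B,Q)|_\sigma\le|\Phi(B,Q)|_\theta\le p$. □

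The decay criterion involves only reduced quantities. We now show that it controls the whole error, including components that step 2 never excites.

**LEMMA 4.6.** *Let $\ell$ be large and let (4.10) and (4.11) hold. A cycle that starts with $\kappa\|e_0\|\le p^{-4}$ satisfies*

$$\|e_k\|\le p^2\sigma^k\|e_0\|,\qquad0\le k\le\ell.\tag{4.12}$$

*Proof.* Define

$$\tilde e_0=e_0,\qquad\tilde e_{j+1}=T_K\tilde e_j+\Pi n_j,\qquad b_j=-K\tilde e_j.$$

The difference $d_j=e_j-\tilde e_j$ satisfies $d_0=0$ and $d_{j+1}=Td_j+E(s_j+b_j)$. Consequently $r=a+B(s+b)$, where

$$a_j=C\tilde e_j+E^Tn_j+\big((H-B)(s+b)\big)_j.\tag{4.13}$$

Thus (2.4) holds exactly for the nonlinear iteration.

Suppose (4.12) holds up to an index $k<\ell$. For $j\le k$,

$$\|n_j\|\le\kappa p^4\sigma^{2j}\|e_0\|^2\le\sigma^j\|e_0\|.$$

By (4.8), $\|\tilde e_j\|,\|b_j\|\lesssim\sigma^j\|e_0\|$ for $j\le k$. For $j<k$, we have $s_j=u_{j+1}-u_j$ and so $\|s_j\|\le2p^2\sigma^j\|e_0\|$.

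The last term of (4.13) involves $s_i$ and $b_i$ only for $i<j$. Hence (2.2) and (4.10) give $\|a_j\|\lesssim\sigma^j\|e_0\|$ for $j\le k$. From (2.4) and (4.11),

$$\|s_j\|+\|r_j\|\lesssim p\,\sigma^j\|e_0\|,\qquad j\le k.$$

Finally, (2.1) can be written as

$$e_{j+1}=T_Me_j+Es_j-Mr_j+(\Pi+ME^T)n_j.$$

Summing this recurrence with $\|T_M^j\|\le\Gamma^3\sigma^j$ gives $\|e_{k+1}\|\lesssim p\,\sigma^{k+1}\|e_0\|$. The implied factor does not depend on $k$ and is at most $p$. This completes the induction. □

Let $\ell_0$ be the least power of two such that every $\ell\ge\ell_0$ is large and satisfies $\ell\ge(30m/(1-\sigma))^2$. For these $\ell$,

$$\sigma^\ell\le p^{-30m},\qquad\sigma^{\ell^2}\le\delta_\ell^6,\qquad\delta_\ell^3\le\delta_{2\ell}.\tag{4.14}$$

**LEMMA 4.7.** *Suppose step 2 of a phase with $\ell\ge\ell_0$ begins at iteration $k_1$, and $\kappa\|e_{k_1}\|\le\delta_\ell$. Then the phase ends with an error of norm at most $\delta_\ell^5\|e_{k_1}\|$. If the descent procedure makes no further iterations, every later phase satisfies the same hypothesis, and*

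$$\|e_k\|\le\sigma^{k-k_1}\exp(23mk^{3/4})\,\|e_{k_1}\|,\qquad k\ge k_1.\tag{4.15}$$

*Proof.* By Lemma 4.4, the first cycle starts with $\kappa\|e\|\le p^{-3\ell}\le p^{-4}$. Lemmas 4.5 and 4.6 apply to it. They apply to each later cycle as well, because $p^2\sigma^\ell\le1$. Throughout the phase, therefore,

$$\|e_k\|\le p^{2m\ell}\sigma^{-m\ell}p^{2\ell}\,\sigma^{k-k_1}\|e_{k_1}\|\le\delta_\ell^{-1}\sigma^{k-k_1}\|e_{k_1}\|.$$

The phase has at least $\ell^2$ iterations. So (4.14) gives the first assertion, and also the hypothesis for the next phase.

The product of the factors $\delta^{-1}$ over all phases up to one with parameter $\ell'$ is at most

$$\exp\big(5m\ell'^{3/2}/(1-2^{-3/2})\big)\le\exp(8m\ell'^{3/2}).$$

Now (2.6) yields (4.15). □

### 4.4. The rate of the algorithm.

**THEOREM 4.8.** *Let Assumption 4.1 hold, let $\rho_*<\sigma<1$, and let $\Gamma$ satisfy (4.8). There is a constant $\Lambda$ with*

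$$\log\Lambda\le c\Big(\frac{m+\log\Gamma}{1-\sigma}\Big)^c$$

*such that, whenever $\kappa\|e_0\|\le1/\Lambda$, the basic form of Algorithm 2.1 satisfies*

$$\|e_k\|\le\Lambda\,\sigma^k\exp(23mk^{3/4})\,\|e_0\|\qquad\text{for all }k.\tag{4.16}$$

*From each such starting point,*

$$\limsup_{k\to\infty}\|e_k\|^{1/k}\le\rho_*.$$

*If $\kappa=0$, these conclusions hold from every starting point.*

*Proof.* The phases with $\ell<\ell_0$ take $k_0\le\ell_0(\ell_0+m)$ iterations in all. We bound the growth of the error in these phases for as long as (4.9) applies.

In each run of step 2, the initial error is at most $2\Gamma h$. Hence (4.9) gives $\|B_j\|\le\Gamma^{c\ell}$. Step 3 ensures $\|Q_j\|\le p$.

Put $D_k=\max_{j\le k}\|e_j\|$. All steps before $s_k$ have norm at most $2D_k$. So (2.3) and the definition of $h$ give $\|s_k\|\le(p\Gamma)^{c\ell}D_k$, and then (4.9) gives a bound of the same form for $D_{k+1}$. Therefore

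$$D_{k_0}\le\Lambda_0\|e_0\|,\qquad\log\Lambda_0=c\,k_0\ell_0\big(\sqrt{\ell_0}+\log\Gamma\big).$$

Set $\Lambda=\Lambda_0\Gamma^{k_0}/\delta_{\ell_0}$. The bound on $\log\Lambda$ follows from the definition of $\ell_0$. If $\kappa\|e_0\|\le1/\Lambda$, induction shows that

$$\kappa D_k\le\delta_{\ell_0}\le1/(2\Gamma),\qquad k\le k_0.$$

This justifies the use of (4.9). Lemma 4.7 now applies with $k_1=k_0$, and (4.16) follows because $\sigma^{-k_0}\le\Gamma^{k_0}$.

Every subsequent phase starts with $\kappa\|e\|\le\delta_\ell$, a condition that does not involve $\sigma$. Lemma 4.7 can therefore be applied with any $\sigma'\in(\rho_*,1)$ from a sufficiently late phase onward. The R-factor is at most every such $\sigma'$. □

The estimate does not involve the dimension of $Y$. The constant $\Gamma$ is large when slow modes respond weakly to the steps, but the additional number of iterations it causes is only polynomial in $\log\Gamma$.

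**COROLLARY 4.9.** *Under Assumption 4.1, a uniform local estimate (4.6) with some $\sigma<1$ is achievable by some choice of steps if and only if $\rho_*<1$. In that case the infimum of the achievable $\sigma$ is $\rho_*$, and the basic form of Algorithm 2.1 achieves every $\sigma\in(\rho_*,1)$.*

*Proof.* Combine Theorem 4.3 with (4.16) applied at a rate between $\rho_*$ and $\sigma$. □

It remains to show that the safeguard does not spoil the rate.

**THEOREM 4.10.** *Let Assumption 3.1 hold, and suppose the safeguarded algorithm does not stop at a stationary point. If the points at which step 2 begins have a limit point $w_*$ satisfying Assumption 4.1, then the whole sequence converges to $w_*$ with R-factor at most $\rho_*\le\rho$.*

*Such a limit point exists, for every $w_0$, if all stationary points are regular and $\{u:\|\nabla\varphi(u)\|\le\varepsilon\}$ is bounded for some $\varepsilon>0$.*

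*Proof.* We have $\rho_*\le\rho\le\bar\rho<1$. Fix $\sigma\in(\rho_*,1)$. Choose a phase with $\ell\ge\ell_0$ and $2\Gamma\kappa\delta_\ell\le1$ whose step 2 begins with $\kappa\|e\|\le1/(2\Gamma)$. By step 1 and (4.9),

$$\kappa\|e\|\le2\Gamma\kappa\delta_\ell^2\le\delta_\ell.$$

By Lemma 4.7, (4.9) and (4.14), the phase ends with a smaller error and with

$$\|\nabla L\|\le4\Gamma^2\delta_\ell^7\le\delta_\ell^6\le\delta_{2\ell}^2.$$

The descent procedure therefore makes no iteration in the next phase, and the argument repeats. Thus (4.15) holds, and $\sigma$ was arbitrary.

For the last assertion, $\nabla L\to0$ along the points where step 2 begins. By (3.1), their $u$ components are bounded and have a convergent subsequence. Lemma 3.1 shows that the corresponding points converge to a stationary point. □

## 5. An Example.

A single free variable can be enough for superlinear convergence. Let $Y=L^2(0,1)$, and consider

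$$\min\ \tfrac12\|y-\bar y\|^2+\tfrac12u^2\qquad\text{s.t.}\qquad -y''(x)-\beta y(x)=ux,\quad y(0)=y(1)=0,$$

where $u\in R$ and $\beta\ne\pi^2j^2$ for all $j\ge1$. Let $G$ advance the corresponding parabolic equation by a time $\tau>0$. In the orthonormal sine basis, $G(y,u)_j=\mu_jy_j+b_ju$, where

$$\mu_j=\exp\big(\tau(\beta-\pi^2j^2)\big),\qquad b_j=\frac{\sqrt2\,(-1)^{j+1}(1-\mu_j)}{\pi j(\pi^2j^2-\beta)}.$$

The solver has $\rho=\mu_1$. It is slow when $\beta<\pi^2$ and $\tau$ is small, and it diverges when $\beta>\pi^2$.

**PROPOSITION 5.1.** *For this problem there is $\alpha>0$ such that the basic form of Algorithm 2.1 satisfies*

$$\|e_k\|\le\exp(-k^{1+\alpha})\|e_0\|$$

*for every starting point and all sufficiently large $k$.*

*Proof.* The operator $I-G_y$ is invertible and the reduced Hessian is at least one. So Assumption 4.1 holds with $\kappa=0$. Moreover $G_y$ is compact with simple real eigenvalues, $L_{yy}=I$, and all $b_j\ne0$. Conditions (i) and (ii) in the proof of Lemma 4.1 hold, so $\rho_*=0$.

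The error components evolve by

$$u^+=u+s,\qquad y_j^+=\mu_jy_j+b_ju,\qquad\lambda_j^+=\mu_j\lambda_j+y_j.$$

For a large integer $d$, take $Ke=q_0u+\sum_{j\le d}(q_jy_j+q_j'\lambda_j)$, with coefficients defined by the partial fraction expansion

$$\frac{z^{2d+1}}{\prod_{j\le d}(z-\mu_j)^2}=z-1-q_0-\sum_{j\le d}b_j\Big(\frac{q_j}{z-\mu_j}+\frac{q_j'}{(z-\mu_j)^2}\Big).$$

Under $T_K$, the coordinates $u,y_1,\lambda_1,\dots,y_d,\lambda_d$ form a closed system. Its characteristic polynomial is the right side multiplied by $\prod_{j\le d}(z-\mu_j)^2$, namely $z^{2d+1}$. These coordinates therefore vanish after $2d+1$ steps.

The numbers $\mu_1,\dots,\mu_d$ are separated by at least $\exp(-O(d^2))$, and $1/|b_j|=O(j^3)$. Hence $\|K\|\le\exp(O(d^3))$, and the first $2d+1$ steps amplify the error by at most $\exp(O(d^4))$. A further $i$ steps multiply its norm by at most $\mu_{d+1}^i+i\mu_{d+1}^{i-1}$.

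Thus (4.8) holds with $\sigma=\mu_d\le1/2$ and $\log\Gamma=O(d^4)$. By Theorem 4.8,

$$\log\frac{\|e_k\|}{\|e_0\|}\le O(d^c)-\tau(\pi^2d^2-\beta)k+23k^{3/4}.$$

The algorithm does not depend on $d$, so we may take $d=\lfloor k^{1/c}\rfloor$. The assertion follows with $\alpha=1/c$. □

Accuracy $\varepsilon$ is thus reached in $O((\log(1/\varepsilon))^{1/(1+\alpha)})$ sweeps. With $u$ fixed, the same solver generally needs order $\log(1/\varepsilon)$ sweeps, if it converges at all.

## 6. Conclusions.

At a regular stationary point, the best uniform local rate of a method of the form (1.2) is $\rho_*$, whenever this number is less than one. A method that sees only reduced gradients and a residual norm attains the same R-factor that full knowledge of the problem would allow uniformly. The limit is set by the essential spectrum of the solver and by the modes absent from the reduced gradient, and it can lie far below the solver's own rate.

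The lower bound concerns methods that choose only the free variables. It does not apply to methods that also recombine state vectors, such as Krylov methods. The global result gives convergence to a stationary point, which need not be a minimizer on a nonconvex problem.

Algorithm 2.1 has not been tested numerically. Its probing steps were sized to make the proof independent of unknown constants, and they are too long relative to the residual for ordinary floating point use. Whether secant information from the ordinary steps alone can attain $\rho_*$ remains open.
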